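# A Linear Global Error Bound for Almost Every Solvable Shift of a Monotone Generalized Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized nonlinear complementarity problem (GNCP) over a polyhedral cone, assuming only that $F$ is monotone with respect to $G$. For almost every pair of constant shifts of $F$ and $G$, the shifted problem is either unsolvable or has a global error bound for $(F(x),G(x))$ that is linear in the infeasibility and the complementarity gap. For Gaussian shifts and the nonnegative orthant, the constant is, with high probability, polynomial in the dimension, the inverse noise level, and a bound on the shift and the solution values. The main tool is a dimension-free error bound for randomly shifted monotone operators with bounded domain. Its constant is governed by the Gaussian width of the domain and is optimal up to an absolute factor. We deduce explicit linear convergence rates on shifted problems for an implicit method, when $F+G$ is onto, and for the extragradient method on Lipschitz monotone variational inequalities over compact convex sets.

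## 1. Introduction

Consider a polyhedral cone $\mathcal K=\{v\in R^m\mid Av\ge0,\ Bv=0\}$ with dual cone $\mathcal K^\circ$, and mappings $F,G:R^n\to R^m$. For a *shift* $z=(p,q)\in R^{2m}$, the problem GNCP$(z)$ asks for $x^*$ with
$$
F(x^*)-p\in\mathcal K,\qquad G(x^*)-q\in\mathcal K^\circ,\qquad \langle F(x^*)-p,\,G(x^*)-q\rangle=0. \tag{1}
$$
The usual GNCP is the case $z=0$.

For monotone linear complementarity problems, Mangasarian and Shiau [1] bounded the error globally by the infeasibility, the gap, and a square root term. Mangasarian [2] removed the square root when a nondegenerate solution exists. Sun, Wang, and Qi [3] treated linear problems over polyhedral cones. Bounds for the nonlinear GNCP were studied in [4–6], and bounds for polynomial data in [7, 8].

Our starting point is the paper of Sun and Wang [5]. It seeks to dispense with Hölder continuity and with the square root, under a strong monotonicity condition. It closes by asking for global bounds under milder conditions, and for fast convergence rates derived from them. For an individual problem, strong monotonicity and nondegeneracy together do not remove the square root (Example 18). We show that monotonicity alone does so for almost every solvable shift, and that the constant is usually moderate.

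In the following summary, the shift $z$ is Gaussian with covariance $\sigma^2I$, and each statement holds with probability at least $1-\delta$.

1. Let $T$ be any monotone operator with bounded domain $X$, and let $w(X)$ be the Gaussian width of $X$. Every solution of $z\in T(x^*)$ satisfies
$$
\|x-x^*\|\le \frac{C\,w(X)}{\sigma\delta}\operatorname{dist}(z,T(x)),\qquad\forall x\in X, \tag{2}
$$
where $C$ is absolute. For every $X$, the order $w(X)/(\sigma\delta)$ is optimal as $\delta\to0$ (Theorems 6 and 7).

2. Let $F$ be monotone with respect to $G$, and fix $R\ge\sigma$. If $\|z\|\le R$ and GNCP$(z)$ has a solution with $\|(F(x^*),G(x^*))\|\le R$, then a bound of Mangasarian–Shiau type for $(F(x),G(x))$ holds on all of $R^n$ without a square root. For the orthant its constant is $Cm^{3/2}R/(\sigma\delta)^2$ (Theorem 12). No continuity is assumed.

Convergence rates are derived in Section 4.

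The closest earlier results are of two kinds. First, Mignot [9] proved that a maximal monotone operator is differentiable almost everywhere in the interior of its domain. This makes a local linear error bound typical, as in Rockafellar's analysis of the proximal point method [10], but gives no estimate of the constant or the neighborhood. The regularity estimates for monotone maps in [11] have constants that depend on the dimension. Second, smoothed analysis gives polynomial bounds for linear programs [12] and matrix games [13] when the coefficient matrix is perturbed. Estimate (2) covers every monotone operator with bounded domain, and only the constant term is perturbed. To our knowledge it is new.

Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $g$ is a standard Gaussian vector with density $\phi$. The Gaussian width of a nonempty bounded set is
$$
w(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle .
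$$
It is unchanged by translation and by passing to the closed convex hull, and $\operatorname{diam}X\le\sqrt{2\pi}\,w(X)$. A *$\sigma$-Gaussian* vector has covariance $\sigma^2I$ and arbitrary mean. We take $0<\delta<1$, and $C$ denotes absolute constants. Probabilities of exceptional sets are outer probabilities.

## 2. An Error Bound for Monotone Sets

**Definition 1.** A set $S\subseteq R^d\times R^d$ is *monotone* if $\langle z-z',x-x'\rangle\ge0$ for all $(z,x),(z',x')\in S$. For $t>0$, let $B_t(S)$ be the set of $z$ for which there exist $(z,x),(z',x')\in S$ with
$$
\|x-x'\|>t\|z-z'\|.
$$

If $S$ is the graph of $T^{-1}$, then $B_t(S)$ consists of the solvable shifts for which the error bound with constant $t$ fails.

We use three known results. The first collects theorems of Minty and Debrunner–Flor; see [14, Chapters 20, 21, and 23].

**Lemma 2.** *Every monotone set is contained in a maximal monotone set. A maximal monotone set is closed, and $(z,y)\mapsto z+y$ maps it onto $R^d$.*

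*If $S\subseteq R^d\times Y$ is nonempty and monotone, and $Y$ is compact and convex, then there is a surjective $1$-Lipschitz map $J:R^d\to R^d$ such that*
$$
J(z+y)=z\quad\forall (z,y)\in S,\qquad u-Ju\in Y\quad\forall u\in R^d .
$$

Here $J$ is the resolvent of a maximal monotone extension of $S$ with range in $Y$. The second result is the Wills functional inequality [15].

**Lemma 3.** *For a nonempty compact set $Y\subseteq R^d$,*
$$
\int\max_{y\in Y}\phi(u-y)\,du=\mathbb E\exp\max_{y\in Y}\left(\langle g,y\rangle-\tfrac12\|y\|^2\right)\le e^{w(Y)}.
$$

Let $k_s(u,\cdot)$ be the density of $e^{-s}u+\sqrt{1-e^{-2s}}\,g$. The operators $P_sf(u)=\int k_s(u,v)f(v)\,dv$ form the Ornstein–Uhlenbeck semigroup, which preserves the standard Gaussian measure. The third result is the Hopf–Dunford–Schwartz maximal inequality [16, Section VIII.7] for this semigroup.

**Lemma 4.** *For measurable $f\ge0$, put $Mf=\sup_{\tau>0}\tau^{-1}\int_0^\tau P_sf\,ds$. Then $\mathbb P\{Mf(g)\ge c\}\le 2\,\mathbb Ef(g)/c$ for every $c>0$.*

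The idea is to measure the volume lost by $J$. Lemma 3 shows that the total loss is small. We will show that each violation of the error bound forces a definite loss at some scale around $z$.

Let $S,Y,J$ be as in Lemma 2, with $0\in Y$. Since $J$ is onto and $1$-Lipschitz, $\operatorname{vol}(J^{-1}E)\ge\operatorname{vol}(E)$ for Borel sets $E$. Also, $J^{-1}E$ is bounded when $E$ is bounded. Hence there is a nonnegative Radon measure $\mu$ such that
$$
\int f(Ju)\,du=\int f(v)\,dv+\int f\,d\mu \tag{3}
$$
for all Borel $f\ge0$. Define
$$
U_s(z)=\int k_s(z,v)\,d\mu(v),\qquad h(u)=\max_{y\in Y}|\langle u,y\rangle|.
$$
The semigroup property, (3), and Lemma 3 give
$$
P_sU_\varepsilon=U_{s+\varepsilon},\qquad \mathbb E\,U_\varepsilon(g)=\int\phi\,d\mu\le e^{w(Y)}-1. \tag{4}
$$
The function $h$ is a seminorm, and $\mathbb Eh(g)\le2w(Y)$ because $0\in Y$.

Let $Z$ be a standard normal variable, and fix the absolute constants
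$$
b_0=\mathbb P\{Z\ge3\},\qquad \eta=b_0/44,\qquad t_0=1+1/\eta .
$$

**Lemma 5.** *Suppose that $w(Y)\le\eta$, $z\in B_{t_0}(S)$, and $h(z)\le\eta$. Then there is $\ell>0$ such that*
$$
U_s(z)\ge b_0/4,\qquad\forall s\in[\ell^2/16,\ \ell^2/8].
$$

*Proof.* Choose $(z,y),(z',y')\in S$ with $\|y-y'\|>t_0\|z-z'\|$. Put
$$
u_0=z+y,\qquad u_1=z'+y',\qquad \ell=\|u_1-u_0\|,\qquad D=\operatorname{diam}Y\le3\eta.
$$
Then $Ju_0=z$, $Ju_1=z'$, and
$$
0<\ell\le2D,\qquad \|z-z'\|\le\eta\ell,\qquad \|u_i-z\|\le2D\quad(i=0,1).
$$
Fix $s$ in the stated interval, and write $k=k_s$, $\lambda=e^{-s}$, and $r^2=1-\lambda^2$. Since $s\le1/2$, we have $1/2\le\lambda\le1$ and $s\le r^2\le2s$. Therefore $\ell/4\le r\le\ell/2$. Let $\pi$ be the probability measure with density $k(u_0,\cdot)$.

*Step 1: the effect of $J$ on the kernel.* We have
$$
\|u-\lambda v\|^2=\lambda\|u-v\|^2+(1-\lambda)\left(\|u\|^2-\lambda\|v\|^2\right).
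$$
The first term on the right does not increase when $u,v$ are replaced by $Ju,Jv$. Since $u-Ju\in Y$,
$$
\tfrac12\left|\|Ju\|^2-\|u\|^2\right|\le\theta(u):=h(u)+D^2.
$$
Together with $(1-\lambda)/r^2\le1$, these facts give
$$
k(Jv,Ju)\ge e^{-\theta(v)-\theta(u)}k(v,u),\qquad\forall u,v. \tag{5}
$$
Because $h$ is a seminorm with $h(u)\le D\|u\|$,
$$
\theta(u_i)\le\eta+3D^2\le2\eta,\qquad \int\theta\,d\pi\le\theta(u_0)+\mathbb Eh(g)\le4\eta. \tag{6}
$$
By (3),
$$
U_s(z)=\int\left[k(z,Ju)-k(u_0,u)\right]du. \tag{7}
$$
By (5), the negative part of this integrand is at most $(\theta(u_0)+\theta(u))k(u_0,u)$. Thus (6) yields
$$
\int\left[k(u_0,u)-k(z,Ju)\right]_+du\le6\eta. \tag{8}
$$

*Step 2: the kernels at $z$ and $z'$ are close.* The total variation distance between $k(z,\cdot)$ and $k(z',\cdot)$ is at most $\|z-z'\|/(2r)\le2\eta$. Hence the set
$$
H=\{v\mid k(z',v)>2k(z,v)\}
$$
satisfies
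$$
\int_Hk(z,v)\,dv\le\int_H[k(z',v)-k(z,v)]\,dv\le2\eta.
$$
Using (8) and then (3), we obtain
$$
\pi(J^{-1}H)\le6\eta+\int_{J^{-1}H}k(z,Ju)\,du\le8\eta+U_s(z). \tag{9}
$$

*Step 3: the kernels at $u_0$ and $u_1$ are not close.* Put $\kappa=\lambda\ell/r\in[1,4]$. Under $\pi$, the variable $\log(k(u_1,u)/k(u_0,u))$ has the law of $\kappa Z-\kappa^2/2$. Since $(\log8)/\kappa+\kappa/2\le3$ on $[1,4]$, the set
$$
E=\{u\mid k(u_1,u)\ge8k(u_0,u)\}
$$
has $\pi(E)\ge b_0$.

Remove from $E$ the points with $Ju\in H$ or $\theta(u)>1/2$, and call the remainder $E'$. By (6), (9), and Markov's inequality,
$$
\pi(E')\ge b_0-16\eta-U_s(z).
$$
For $u\in E'$, inequality (5) with $v=u_1$ gives
$$
k(z,Ju)\ge\tfrac12k(z',Ju)\ge\tfrac12e^{-1/2-2\eta}k(u_1,u)\ge2k(u_0,u).
$$
It follows from (7) and (8) that
$$
U_s(z)\ge\pi(E')-6\eta\ge b_0-22\eta-U_s(z).
$$
As $22\eta=b_0/2$, this proves the lemma. □

**Theorem 6.** *Let $X\subseteq R^d$ be nonempty and bounded, let $S\subseteq R^d\times X$ be monotone, and let $z$ be $\sigma$-Gaussian. Then*
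$$
\mathbb P\{z\in B_t(S)\}\le\frac{C\,w(X)}{\sigma t},\qquad\forall t>0. \tag{10}
$$

*Proof.* We may assume that $S$ is nonempty. Fix $x_0\in X$, and replace each $(z,x)\in S$ by
$$
\left(\frac{z-\bar z}{\sigma},\ \frac{t_0(x-x_0)}{\sigma t}\right),
$$
where $\bar z$ is the mean of the Gaussian. The new set, again called $S$, is monotone. It lies in $R^d\times Y$, where $Y$ is compact and convex, $0\in Y$, and $w(Y)=t_0w(X)/(\sigma t)$.

We must prove that $\mathbb P\{g\in B_{t_0}(S)\}\le Cw(Y)$. This is trivial if $w(Y)>\eta$, so assume $w(Y)\le\eta$. Markov's inequality gives
$$
\mathbb P\{h(g)>\eta\}\le2w(Y)/\eta .
$$

Now let $z\in B_{t_0}(S)$ satisfy $h(z)\le\eta$, and take $\ell$ from Lemma 5. If $1/j\le\ell^2/16$, then (4) shows that $P_sU_{1/j}(z)\ge b_0/4$ on half of the interval $[0,\ell^2/8]$. Hence $z$ belongs to
$$
E_j=\{MU_{1/j}\ge b_0/8\}
$$
for all large $j$. By Lemma 4 and (4),
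$$
\mathbb P\{g\in E_j\}\le\frac{16}{b_0}\left(e^{w(Y)}-1\right)\le\frac{32}{b_0}w(Y).
$$
Fatou's lemma gives the same bound for $\liminf_jE_j$. Adding the two probabilities completes the proof. □

Taking $t=Cw(X)/(\sigma\delta)$ gives (2). The Gaussian width is the correct parameter for every set $X$.

**Theorem 7.** *Let $V\subseteq R^d$ be finite and nonempty, and let*
$$
S=\{(z,v)\mid v\text{ maximizes }\langle z,\cdot\rangle\text{ over }V\}.
$$
*Then $S$ is monotone and*
$$
\liminf_{t\to\infty}\ t\,\mathbb P\{\sigma g\in B_t(S)\}\ge 2w(V)/\sigma .
$$
*Consequently, for every nonempty bounded $X$, the factor $Cw(X)$ in (10) cannot be replaced by a number smaller than $2w(X)$.*

*Proof.* Monotonicity is immediate, and we may take $\sigma=1$. Each edge $e=[v,v']$ of the convex hull of $V$ has a normal cone $N_e$ of dimension $d-1$, separating the normal cones of $v$ and $v'$.

Choose a compact set $N_e'$ in the relative interior of each $N_e$. Thicken it orthogonally by distances less than $\|v-v'\|/t$ on both sides. For large $t$, these slabs are disjoint, and each lies in the union of the two adjacent normal cones. They lie in $B_t(S)$, since both $v$ and $v'$ are maximizers at every point of $N_e$.

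Let $t\to\infty$, and then let $N_e'$ exhaust the relative interior of $N_e$. This gives
$$
\liminf_{t\to\infty}t\,\mathbb P\{g\in B_t(S)\}\ge2\sum_{e=[v,v']}\|v-v'\|\int_{N_e}\phi\,d\mathcal H^{d-1}.
$$
Apply the divergence theorem to the field $\phi(z)v$ on the normal cone of each vertex $v$. Summing over the vertices shows that the sum on the right equals $\mathbb E\max_{v\in V}\langle g,v\rangle=w(V)$. Finally, $w(X)$ is the supremum of $w(V)$ over finite $V\subseteq X$. □

**Remark 8.** Ornstein–Uhlenbeck maximal functions were used by Ambrosio, Bruè, and Trevisan [17] to obtain dimension-free Lipschitz approximations of Sobolev functions. Such approximations control pairs of points that both lie in a good set. An error bound must allow the second point $z'$ to be arbitrary, which is the purpose of Lemma 5.

## 3. Global Error Bound for the GNCP

The only standing assumption on the mappings is the following.

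**Assumption 9.** $F$ is monotone with respect to $G$, that is,
$$
\langle F(x)-F(y),\,G(x)-G(y)\rangle\ge0,\qquad\forall x,y\in R^n.
$$

For $(a,b)\in R^{2m}$, put $Q(a,b)=\langle a,b\rangle$ and $\Sigma(a,b)=(b,a)$. Let
$$
\omega(x)=(F(x),G(x)),\qquad \Omega=\mathcal K\times\mathcal K^\circ,\qquad \mathcal C=\{c\in\Omega\mid Q(c)=0\}.
$$
Then (1) says that $\omega(x^*)-z\in\mathcal C$. Fix a maximal monotone set $\Gamma\supseteq\omega(R^n)$. We have $\langle c,\Sigma c'\rangle\ge0$ for $c,c'\in\Omega$, and
$$
Q(\omega-\omega')\ge0\quad(\omega,\omega'\in\Gamma),\qquad Q(c-c')\le0\quad(c,c'\in\mathcal C). \tag{11}
$$

We begin with a bound on bounded sets, valid for every closed convex cone $\mathcal K$.

**Theorem 10.** *Let Assumption 9 hold, let $z$ be $\sigma$-Gaussian, and fix $R\ge\sigma$. With probability at least $1-\delta$,*
$$
\|\omega-\omega^*\|\le L\operatorname{dist}(\omega-z,\mathcal C),\qquad L=\frac{C\sqrt m\,R}{\sigma\delta}\ge1, \tag{12}
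$$
*whenever $\omega,\omega^*\in\Gamma$, $\omega^*-z\in\mathcal C$, and $\|\omega\|,\|\omega^*\|,\|z\|\le R$.*

*Proof.* Consider
$$
S=\{(\omega-c,\ \Sigma(\omega+c))\mid\omega\in\Gamma,\ c\in\mathcal C,\ \|\omega+c\|\le3R\}.
$$
For the differences $\Delta\omega,\Delta c$ arising from two of its elements, (11) gives
$$
\langle\Delta\omega-\Delta c,\ \Sigma(\Delta\omega+\Delta c)\rangle=2Q(\Delta\omega)-2Q(\Delta c)\ge0.
$$
So $S$ is monotone. The ball of radius $3R$ in $R^{2m}$ has Gaussian width at most $3R\sqrt{2m}$. By Theorem 6, with probability at least $1-\delta$ we have $z\notin B_t(S)$ for $t=C\sqrt mR/(\sigma\delta)$.

Put $c^*=\omega^*-z$, and let $c$ be a nearest point of $\mathcal C$ to $\omega-z$. Since $\mathcal C$ is a closed cone, $\|c\|\le\|\omega-z\|\le2R$. Thus $(\omega,c)$ and $(\omega^*,c^*)$ both define elements of $S$. Their first components are $z'=\omega-c$ and $z$, and $\|z'-z\|=\operatorname{dist}(\omega-z,\mathcal C)$. Therefore
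$$
2\|\omega-\omega^*\|\le\|(\omega+c)-(\omega^*+c^*)\|+\|z'-z\|\le(t+1)\|z'-z\|.\qquad\square
$$

Next we show that solutions of the shifted problem are nondegenerate with a definite margin. The conditioning argument is in the spirit of the isolation lemma [18].

**Lemma 11.** *For every polyhedral cone $\mathcal K$ there is $\chi\ge m$, depending only on $\mathcal K$, with the following property. If $z$ is $\sigma$-Gaussian, then with probability at least $1-\delta$ every $c^*\in\mathcal C\cap(\Gamma-z)$ lies in a convex set $P\subseteq\mathcal C$ such that*
$$
\operatorname{dist}(c,P)\le\frac{\chi}{\sigma\delta}\langle c,\Sigma c^*\rangle,\qquad\forall c\in\Omega. \tag{13}
$$
*For $\mathcal K=R^m_+$ one can take $\chi=2m$.*

*Proof.* After a rotation by $45^\circ$, a monotone subset of the plane lies in the graph of a $1$-Lipschitz function. A point within $\varepsilon$ of this graph is within vertical distance $\sqrt2\varepsilon$ of it. Hence, for a planar $\sigma$-Gaussian vector $\zeta$ and a planar monotone set $\Gamma'$,
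$$
\mathbb P\{\operatorname{dist}(\zeta,\Gamma')<\varepsilon\}\le2\varepsilon/\sigma. \tag{14}
$$
The exceptional events below are countable unions of compact sets, so Fubini's theorem applies to them.

The set $\mathcal C$ is the union of the cones $P=\mathcal F\times(\mathcal K^\circ\cap\mathcal F^\perp)$, where $\mathcal F$ ranges over the faces of $\mathcal K$. Polyhedrality gives
$$
\operatorname{span}P=\operatorname{span}\mathcal F\times\mathcal F^\perp,\qquad P=\Omega\cap\operatorname{span}P.
$$
Call $c^*=(a^*,b^*)\in P$ *shallow* if $P$ does not contain the ball of radius $\varepsilon$ about $c^*$ in $\operatorname{span}P$. In that case some facet inequality of $P$, with unit normal, has slack less than $\varepsilon$ at $c^*$. This normal is $(e,0)$ with $e\in\operatorname{span}\mathcal F$, or $(0,e)$ with $e\in\mathcal F^\perp$.

Put $V_1=\operatorname{span}\mathcal F\cap e^\perp$ and $V_2=\mathcal F^\perp\cap e^\perp$. Then $R^m=V_1\oplus\operatorname{span}\{e\}\oplus V_2$, and in both cases
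$$
a^*\perp V_2,\qquad b^*\perp V_1,\qquad \|(\langle e,a^*\rangle,\langle e,b^*\rangle)\|<\varepsilon .
$$
Fix $P$ and this facet, and condition on the components of $p$ and $q$ orthogonal to $e$. The planar set
$$
\Gamma'=\{(\langle e,a\rangle,\langle e,b\rangle)\mid(a,b)\in\Gamma,\ a-p\perp V_2,\ b-q\perp V_1\}
$$
is then fixed. It is monotone, because $\langle\Delta a,\Delta b\rangle=\langle e,\Delta a\rangle\langle e,\Delta b\rangle$ for two such pairs. If $c^*+z\in\Gamma$, then $(\langle e,p\rangle,\langle e,q\rangle)$ is within $\varepsilon$ of $\Gamma'$.

Let $N\ge1$ bound the total number of facets of the cones $P$, and take $\varepsilon=\sigma\delta/(2N)$. By (14), with probability at least $1-\delta$ no point of $\mathcal C\cap(\Gamma-z)$ is shallow.

Suppose that $c^*\in P$ is not shallow, and let $c\in\Omega$. Then $\langle c,\Sigma(c^*-\varepsilon u)\rangle\ge0$ for all unit vectors $u\in\operatorname{span}P$. Since $\Sigma$ maps $\operatorname{span}P$ onto its orthogonal complement,
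$$
\langle c,\Sigma c^*\rangle\ge\varepsilon\operatorname{dist}(c,\operatorname{span}P).
$$
By Hoffman's bound [19], there is $H_{\mathcal K}$ such that $\operatorname{dist}(c,P)\le H_{\mathcal K}\operatorname{dist}(c,\operatorname{span}P)$ for all $c\in\Omega$ and all $P$. This proves (13) with $\chi=\max\{m,2NH_{\mathcal K}\}$.

For the orthant, $H_{\mathcal K}=1$, and a shallow point has $a_i^*+b_i^*<\varepsilon$ for some $i$. Condition on all $(p_j,q_j)$ with $j\ne i$, and put
$$
\Gamma'=\{(a_i,b_i)\mid(a,b)\in\Gamma,\ \min\{a_j-p_j,\,b_j-q_j\}=0\ \ \forall j\ne i\}.
$$
This set is monotone because $\Delta a_j\Delta b_j\le0$ for $j\ne i$. Only $m$ applications of (14) are now needed, so $\chi=2m$ suffices. □

For a given $R$, define the residual
$$
\operatorname{res}_z(x)=\langle F(x)-p,\,G(x)-q\rangle_++R\operatorname{dist}(\omega(x)-z,\ \mathcal K\times\mathcal K^\circ). \tag{15}
$$

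**Theorem 12.** *Let Assumption 9 hold, let $\mathcal K$ be polyhedral, let $z$ be $\sigma$-Gaussian, and fix $R\ge\sigma$. With probability at least $1-\delta$, the following is true. If $\|z\|\le R$ and GNCP$(z)$ has a solution $x^*$ with $\|\omega(x^*)\|\le R$, then*
$$
\|\omega(x)-\omega(x^*)\|\le\frac{C\chi\sqrt m\,R}{(\sigma\delta)^2}\operatorname{res}_z(x),\qquad\forall x\in R^n. \tag{16}
$$
*Here $\chi$ depends only on $\mathcal K$, and $\chi=2m$ for the orthant.*

*Proof.* Apply Theorem 10 with radius $3R$, and apply Lemma 11, each with failure probability $\delta/2$. Let $L$ be the resulting constant in (12), and put $\Lambda=2\chi/(\sigma\delta)$. Note that $\Lambda\ge1/R$.

Fix $x$, and write
$$
\omega=\omega(x),\quad \omega^*=\omega(x^*),\quad c=\omega-z,\quad c^*=\omega^*-z,\quad r=\operatorname{res}_z(x),\quad D=\|\omega-\omega^*\|.
$$
Let $P\ni c^*$ be given by Lemma 11, and let $\bar c$ be the projection of $c$ onto $\Omega$.

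As in the linear theory [1, 2], the equality $Q(c^*)=0$ gives
$$
Q(c)=Q(\omega-\omega^*)+\langle c,\Sigma c^*\rangle .
$$
Since $\|c^*\|\le2R$, it follows that
$$
Q(\omega-\omega^*)+\langle\bar c,\Sigma c^*\rangle\le Q(c)+2R\|c-\bar c\|\le2r.
$$
Both terms on the left are nonnegative. Using (13), we get
$$
Q(\omega-\omega^*)\le2r,\qquad \operatorname{dist}(c,P)\le r/R+2\Lambda r\le3\Lambda r. \tag{17}
$$

*Case 1: $D\le R$.* Then (12) and (17) give $D\le3L\Lambda r$.

*Case 2: $D>R$.* Put $\tau=R/D$ and $u=(1-\tau)\omega^*+\tau\omega$. By Lemma 2, some $\omega'\in\Gamma$ has the same sum of components as $u$. Thus $\omega'-u=(v,-v)$ for some $v\in R^m$. By (11),
$$
0\le(1-\tau)Q(\omega'-\omega^*)+\tau Q(\omega'-\omega)=-\|v\|^2+\tau(1-\tau)Q(\omega-\omega^*).
$$
This inequality, (17), and the convexity of $P$ give
$$
\|\omega'-u\|\le2\sqrt{\tau r},\qquad \operatorname{dist}(u-z,P)\le3\Lambda\tau r.
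$$
If $2\sqrt{\tau r}\ge R$, then $D\le4r/R$. Otherwise $\|\omega'\|\le3R$, so (12) applies to $\omega'$, and
$$
R=\|u-\omega^*\|\le\|u-\omega'\|+L\operatorname{dist}(\omega'-z,\mathcal C)\le3L\Lambda\tau r+4L\sqrt{\tau r}.
$$
One of the last two terms is at least $R/2$. Hence $D\le6L\Lambda r$ or $D\le64L^2r/R$.

In all cases,
$$
D\le\max\{6L\Lambda,\ 64L^2/R\}\,r.
$$
Since $L\le C\sqrt mR/(\sigma\delta)$ and $\chi\ge m$, this is (16). □

Following [5], call $G$ *strongly nonexpanding* with constant $\alpha>0$ if $\|G(x)-G(y)\|\ge\alpha\|x-y\|$ for all $x,y$.

**Corollary 13.** *Let Assumption 9 hold and let $\mathcal K$ be polyhedral. For Lebesgue almost every $z$, either GNCP$(z)$ is unsolvable, or there are a solution $x^*$ and $\rho>0$ such that, for all $x\in R^n$,*
$$
\|\omega(x)-\omega(x^*)\|\le\rho\left\{\operatorname{dist}(\omega(x)-z,\ \mathcal K\times\mathcal K^\circ)+\langle F(x)-p,\,G(x)-q\rangle_+\right\}. \tag{18}
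$$
*If $G$ is also strongly nonexpanding with constant $\alpha$, then this solution is unique, and $\alpha\|x-x^*\|$ obeys the same bound.*

*Proof.* Fix an integer $R\ge1$ and take $\sigma=1$. Consider the shifts with $\|z\|\le R$ that have a solution with $\|\omega(x^*)\|\le R$ but admit no bound (18). By Theorem 12, they form a set of Gaussian measure at most $\delta$ for every $\delta$, hence a null set. Take the union over $R$. The last assertion follows from $\alpha\|x-x^*\|\le\|\omega(x)-\omega(x^*)\|$. □

**Remark 14.** Suppose that $m=n$, that $F$ and $G$ are continuous, and that the hypotheses of [5, Theorem 13] hold. That is, $G$ is strongly nonexpanding, and for some $c_1,\gamma>0$,
$$
\langle F(x)-F(y),\,G(x)-G(y)\rangle\ge c_1\|G(x)-G(y)\|^{1+\gamma}.
$$
Then $G$ is a homeomorphism by invariance of domain. Applying [20, Theorem 2.3.3] to $F\circ G^{-1}$ shows that every shift is solvable. So (18) holds for almost every $z$, with exponent one whatever the value of $\gamma$.

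In contrast, if $m>n$ and $F,G$ are locally Lipschitz, the solvable shifts form a null set. In that case the results of this section give no information.

## 4. Convergence Rates

For $(a,b)=\omega(x)-z$, the natural residual is
$$
e_z(x)=b-\Pi_{\mathcal K^\circ}(b-a),
$$
where $\Pi$ denotes projection. By Moreau's decomposition, $(a-e_z(x),\,b-e_z(x))\in\mathcal C$. The implicit method of He [21], with unit parameters, chooses $x_{k+1}$ so that
$$
(F+G)(x_{k+1})=(F+G)(x_k)-e_z(x_k). \tag{19}
$$

**Theorem 15.** *Let Assumption 9 hold, let $F+G$ be onto, and let $\mathcal K$ be any closed convex cone. Let $z$ be $\sigma$-Gaussian, fix $R\ge\sigma$, and take $L$ from (12). With probability at least $1-\delta$, the following is true. Suppose that $x^*$ solves GNCP$(z)$, and put $y_k=(F+G)(x_k)-(F+G)(x^*)$. If $\|z\|\le R$ and $\|\omega(x^*)\|+\|y_0\|\le R$, then*
$$
\|\omega(x_k)-\omega(x^*)\|\le\left(1-\frac1{4L^2}\right)^{k/2}\|y_0\|,\qquad\forall k\ge0.
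$$

*Proof.* Put $d_k=\omega(x_k)-\omega(x^*)$ and $e_k=e_z(x_k)$. Since $Q(d_k)\ge0$,
$$
\|d_k\|\le\|y_k\|\le\sqrt2\|d_k\|.
$$
By (11),
$$
0\ge Q(d_k-(e_k,e_k))=Q(d_k)-\langle e_k,y_k\rangle+\|e_k\|^2.
$$
Thus $\langle e_k,y_k\rangle\ge\|e_k\|^2$, and (19) gives
$$
\|y_{k+1}\|^2\le\|y_k\|^2-\|e_k\|^2.
$$
In particular $\|\omega(x_k)\|\le R$ for all $k$. Theorem 10 gives $\|y_k\|\le2L\|e_k\|$, and the rate follows. □

Thus accuracy $\varepsilon$ in $\omega$ is reached in $O(mR^2(\sigma\delta)^{-2}\log(R/\varepsilon))$ implicit steps. No modulus of continuity or of strong monotonicity enters this count.

For variational inequalities over compact sets, one shift suffices, and the dimension is replaced by the Gaussian width. Write $N_X$ for the normal cone.

**Theorem 16.** *Let $X\subseteq R^n$ be nonempty, compact, and convex. Let $F$ be monotone and $\beta$-Lipschitz on $X$, with $\beta>0$, and let $z$ be $\sigma$-Gaussian. Put $L=Cw(X)/(\sigma\delta)$. With probability at least $1-\delta$, the problem $z\in F(x)+N_X(x)$ has a unique solution $x^*$, and from every $x_0\in X$ the extragradient iterates*
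$$
y_k=\Pi_X\left(x_k-\frac{F(x_k)-z}{2\beta}\right),\qquad x_{k+1}=\Pi_X\left(x_k-\frac{F(y_k)-z}{2\beta}\right)
$$
*satisfy*
$$
\|x_{k+1}-x^*\|^2\le\left(1-\frac{3}{4(1+3\beta L)^2}\right)\|x_k-x^*\|^2,\qquad\forall k\ge0.
$$

*Proof.* A solution exists by compactness and continuity. With probability at least $1-\delta$, estimate (2) holds for $T=F+N_X$, and the solution is then unique.

We follow Tseng's argument [22]. The vector $2\beta(x_k-y_k)+F(y_k)-F(x_k)$ belongs to $T(y_k)-z$ and has norm at most $3\beta\|x_k-y_k\|$. Hence (2) gives
$$
\|x_k-x^*\|\le(1+3\beta L)\|x_k-y_k\|.
$$
Substitute this into the standard extragradient inequality [20, Section 12.1]
$$
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac34\|x_k-y_k\|^2.\qquad\square
$$

**Remark 17.** For a product of two simplices in $R^n$, with $n\ge2$, one has $w(X)\le2\sqrt{2\log n}$. So every monotone game on this set, linear or not, has error bound constant $O(\sqrt{\log n}/(\sigma\delta))$ after a Gaussian shift, with probability at least $1-\delta$.

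The model of [13] is also covered. There $\sigma W$ is added to an $n\times n$ payoff matrix, where $W$ has independent standard normal entries. Let $\Pi_0$ be the projection onto $\mathbf 1^\perp$. The three quantities $\Pi_0W\Pi_0$, $\Pi_0W\mathbf1/n$, and $\Pi_0W^\top\mathbf1/n$ are independent. On the simplices, the last two act as constant shifts with covariance $\Pi_0/n$, while components along $\mathbf1$ are absorbed by the normal cones. Conditioning on the first quantity gives (2) and Theorem 16 with $L=O(\sqrt{n\log n}/(\sigma\delta))$.

## 5. Comparison with Existing Error Bounds

The first example shows that the exceptional shifts cannot be ruled out by the hypotheses used in [5], and that shifting $F$ alone is not enough.

**Example 18.** Let $\mathcal K=R^2_+$, $G(x)=x$, and
$$
F(x)=\left(x_1-1-|x_2|^{2/3},\ \ 1+x_2+x_2^{1/3}\right),
$$
with the real cube root. For two points, let $\Delta_1,\Delta_2,u,v$ be the differences of $x_1$, $x_2$, $|x_2|^{2/3}$, and $x_2^{1/3}$, respectively. The Cauchy–Schwarz inequality, applied to the derivative of $|x_2|^{2/3}$, gives $u^2\le\frac43\Delta_2v$. Therefore
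$$
\langle\Delta F,\Delta G\rangle\ge\Delta_1^2-\Delta_1u+\tfrac34u^2+\Delta_2^2\ge\tfrac23\|\Delta G\|^2.
$$
So $F$ is continuous and strongly monotone.

For $q=0$ and $\|p\|<1$, the solution is $x^*=(1+p_1,0)$. It is nondegenerate, because $F(x^*)-p=(0,1-p_2)$. For $t>0$, the points
$$
x(t)=(1+p_1+t^{2/3},\ t)
$$
are feasible. Their gap is $O(t)$ as $t\downarrow0$, whereas $\|x(t)-x^*\|\ge t^{2/3}$. Thus (18) fails for all these shifts.

For $p=0$, the point $(1/2,0)$ has negative gap. The example therefore satisfies the hypotheses of Theorems 18 and 20 in [5] with $\gamma=1$, and shows that those two statements need an additional hypothesis. Our proofs do not use them.

The second example shows that polyhedrality cannot be dropped from Corollary 13.

**Example 19.** Let $\mathcal K$ be the second-order cone in $R^3$ with unit axis $e$, and let $F(x)=G(x)=x$. Consider the open set of shifts with $q-p\notin\mathcal K\cup(-\mathcal K)$. For these shifts, $a^*=x^*-p$ and $b^*=x^*-q$ are nonzero boundary points of $\mathcal K$, coplanar with $e$.

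Let $v$ be a unit normal to this plane. For a sufficiently large constant $\lambda$, the points $x^*+tv+\lambda t^2e$ are feasible. Their gap is $O(t^2)$ as $t\to0$, and their distance from $x^*$ is at least $|t|$. So no linear bound in the gap holds on this open set of shifts.

The third example, in the spirit of [5, Example 31], explains why the global bound uses the residual (15).

**Example 20.** Let $\mathcal K=R_+$, $G(x)=x$, and $F(x)=\arctan x$. Every shift with $p<\pi/2$ is solvable. The natural residual $\min\{F(x)-p,\,x-q\}$ stays bounded as $x\to\infty$, so it gives no global bound for any of these shifts. Corollary 13 gives the global linear bound (18) for almost all of them.

## 6. Conclusion

For a monotone GNCP over a polyhedral cone, a global error bound without a square root holds for almost every solvable shift, with no continuity or strong monotonicity assumption. The underlying estimate for monotone operators with bounded domain is optimal up to an absolute factor. Under the hypotheses of Section 4, it yields explicit linear convergence rates from the first iteration.

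These results concern shifted problems, and Example 18 shows that such a restriction is necessary. We have not optimized the absolute constants. We also do not claim that the dependence on $m$, $R$, and $\delta$ in (16) is optimal; determining it remains open.
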